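# The row ranks of a large symmetric matrix are asymptotically equivalent to its global ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank methods for finding blocks in Hi-C matrices compare each entry only with the other entries of its row. We ask how much is lost relative to ranking all the entries together. For an $n\times n$ symmetric matrix with independent entries, the row ranks carry asymptotically at most half as many bits as the global ranks, and they do not allow the latter to be recovered. We prove that the two are nevertheless asymptotically equivalent in Le Cam's sense. The result is uniform over alternatives in which every entry has its own smooth positive density, with no block structure and no closeness to homogeneity. We also show that the Kullback–Leibler information against homogeneity, which may be of order $n^2$, drops by at most a power of $\log n$ when the matrix is replaced by its row ranks. Consequences for homogeneity tests and change-point estimation are derived.

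**Keywords:** rank statistics, asymptotic equivalence, symmetric matrices, change-point estimation, order polytopes.

## 1. Introduction

Many experiments measure an interaction between every pair of $n$ objects and record the results in a symmetric matrix. In Hi-C experiments the objects are genomic loci, and one looks for the boundaries of blocks on which the distribution of the entries is constant. Since these distributions are hard to model, it is natural to use ranks.

Brault, Ouadah, Sansonnet and Lévy-Leduc (2016) built homogeneity tests and change-point estimators from the rank of each entry *within its row*. This choice comes from the multivariate procedures of Lung-Yut-Fong et al. (2015), where different rows may be measured on unrelated scales. In a symmetric matrix, however, all entries share one scale. The maximal invariant under increasing changes of that scale is the vector of *global* ranks of the $n(n+1)/2$ entries. Row ranks record only a fraction of order $1/n$ of the pairwise comparisons. Is there a statistical problem that can be solved better with global ranks than with row ranks?

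We have not found this question in the literature. Classical results compare global ranks with the raw data, either under contiguous alternatives (Hájek and Šidák, 1967) or at the level of Bahadur slopes (Hájek, 1974). For matrices, Mao and Wee (2026) show that global ranks retain all the information for detecting latent geometry in a contiguous regime. Row ranks of symmetric matrices appear as the "concordant ranking systems" of Baron and Darling (2019), who study the many-to-one map from global orders to row orders. Chains of within-row comparisons for i.i.d. entries are the temporal paths of Casteigts et al. (2024). Both kinds of comparison also occur in ordinal embedding (Arias-Castro, 2017), where the entries are constrained by a low-dimensional geometry. None of these works compares the two kinds of ranks as statistical experiments.

We show that, for smooth positive densities, the answer is asymptotically no. An explicit randomization of the row ranks has, up to a vanishing error in total variation, the distribution of the global ranks. It does not depend on the unknown distributions, and it works under fixed alternatives.

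The proof rests on a transport inequality for the polytope of matrices with given row ranks, and on an isoperimetric inequality for the graph joining each entry to the closest values in its two rows. Deriving entropy bounds from the Jacobian of the Brenier map is due to Cordero-Erausquin (2002). The idea of exploiting the remainder in such bounds through Poincaré-type inequalities is found in Klartag (2014) and Cordero-Erausquin (2017). Smoothing by added noise is a familiar tool in the comparison of experiments, see Carter (2002).

Section 2 states the results, Section 3 applies them, and Section 4 discusses their limits. The proofs occupy Section 5 and rely on the lemmas of Section 6.

## 2. Row ranks and global ranks

### 2.1. Information carried by the row ranks

#### 2.1.1. Statistical framework

Let $\mathbf X=(X_{i,j})_{1\le i,j\le n}$ be symmetric, with independent entries for $i\ge j$ having continuous distribution functions. We index these $N=n(n+1)/2$ entries by the sets $e=\{i,j\}$, which form a collection $\mathcal E$. Two distinct entries are *neighbours* if they share a row, that is, if they intersect. The row ranks $R$ and the global ranks $G$ are
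$$R^{(i)}_j=\sum_{k=1}^n\mathbf 1\{X_{i,k}\le X_{i,j}\},\qquad G_e=\sum_{g\in\mathcal E}\mathbf 1\{X_g\le X_e\}.$$

Let $\bar F$ be the average of the $N$ distribution functions, and put $U_e=\bar F(X_e)$. Almost surely $U$ has the same ranks as $\mathbf X$. We assume that $U_e$ has a $C^3$ density $f_e=\exp(\ell_e)$ on $[0,1]$. By the definition of $\bar F$,
$$\sum_{e}f_e(u)=N\qquad(0\le u\le1).\tag{1}$$
For a fixed $M\ge1$, let $\mathcal F_n(M)$ be the set of families $f=(f_e)$ satisfying (1) and
$$M^{-1}\le f_e\le M,\qquad |\ell_e'|,\ |\ell_e''|,\ |\ell_e'''|\le M.\tag{2}$$
We write $P_f$ for the law of $U$, $P_f^R$ for that of $R$, and $\varepsilon(f)=\max_e\|\ell_e'\|_\infty$. The null hypothesis $(H_0)$ of identically distributed entries corresponds to $f_e\equiv1$, with laws $P_0$ and $P_0^R$.

**Remark 1.** Condition (2) holds if, after a common increasing transformation, the entries have densities on one compact interval that are uniformly bounded below and bounded in $C^3$. This covers Cauchy entries whose locations and scales lie in a compact subset of $\mathbb R\times(0,\infty)$. Indeed, for location $m$ and scale $a$, the variable $\arctan X_e$ has density
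$$\frac a\pi\,\big[a^2\cos^2y+(\sin y-m\cos y)^2\big]^{-1},$$
which is smooth and positive on $[-\pi/2,\pi/2]$. The Cauchy block diagonal and chessboard configurations of Brault et al. (2016) are therefore included.

The matrices compatible with $R$ form the open convex polytope
$$K(R)=\{x\in(0,1)^{\mathcal E}: x_e<x_g\text{ for all neighbours }e,g\text{ with }U_e<U_g\}.$$
This is an order polytope in the sense of Stanley (1986). Let $U^*$ be uniformly distributed on $K(R)$ given $R$, and let $G^*$ be its global ranks. Thus $G^*$ is uniform among the global rankings that agree with $R$.

#### 2.1.2. Theoretical results

Much of $G$ is missing from $R$.

**Proposition 1.** *The row ranks take at most $(2n)^N=(N!)^{1/2+o(1)}$ values. Under $(H_0)$, for every entry $e$ and every function $\psi$,*
$$\mathbb E\,(\psi(R)-G_e)^2\ge (n^2-16)/192.$$

The missing part, however, says very little about $f$.

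**Theorem 1.** *There is a constant $C=C(M)$ such that, for all large $n$ and all $f\in\mathcal F_n(M)$, the following hold.*

*(i) The information lost by the row ranks satisfies*
$$\mathrm{KL}(P_f\|P_0)-\mathrm{KL}(P_f^R\|P_0^R)=\mathrm{KL}\big(\mathcal L(U)\,\|\,\mathcal L(U^*)\big)\le C\big(\varepsilon(f)^2(\log n)^{26}+n^{-8}\big).$$

*(ii) One can couple $U^*$ with $U$ so that, with probability at least $1-C/\log n$,*
$$\Big(\frac1N\sum_e(G_e-G_e^*)^2\Big)^{1/2}\le(\log n)^{40}.$$

Sections 5.1 and 5.2 contain the proofs. The coupling in (ii) uses $f$ and the unobserved $U$, so it does not contradict Proposition 1.

### 2.2. Asymptotic equivalence

#### 2.2.1. Statistical framework

We compare two experiments indexed by $\mathcal F_n(M)$: observing $R$ and observing $G$. Since $R$ is a function of $G$, they are asymptotically equivalent (Le Cam, 1986) as soon as some randomization of $R$ approximates the law of $G$ in total variation, uniformly in $f$. We use the following one.

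1. Draw $U^*$ uniformly from $K(R)$.
2. Add independent $\mathcal N(0,h^2)$ variables to its $N$ coordinates, with $h=n^{-3/4}$. Fold the results back into $[0,1]$ by reflection at $0$ and $1$.
3. Return the global ranks $\widehat G$ of the vector obtained.

The first step can be performed exactly in expected polynomial time with the algorithm of Huber (2006).

#### 2.2.2. Theoretical results

**Theorem 2.** *For every $M\ge1$,*
$$\sup_{f\in\mathcal F_n(M)}d_{\rm TV}\big(\mathcal L_f(\widehat G),\mathcal L_f(G)\big)\longrightarrow0\qquad(n\to\infty).$$
*Hence the row ranks and the global ranks are asymptotically equivalent. Under $(H_0)$, $\widehat G$ and $G$ have the same law for every $n$.*

This is proved in Section 5.3.

**Remark 2.** Symmetry is essential. Suppose that all $n^2$ entries are independent, with density $1/2+u$ in half of the rows and $3/2-u$ in the others. The row ranks then have exactly their null distribution, whereas the global ranks detect the difference with probability tending to one.

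**Remark 3.** The lower bound in (2) cannot simply be removed. Take two diagonal blocks whose values always exceed those of the off-diagonal block. No row meets both diagonal blocks, so the law of $R$ does not depend on their two distributions. The global ranks still compare them.

## 3. Application to homogeneity tests and change-point estimation

Theorem 2 transfers every global-rank procedure to row ranks.

**Corollary 1.** *Apply to $\widehat G$ a procedure designed for $G$. For any loss with values in $[0,1]$, its risk changes by $o(1)$, uniformly over the procedure, the loss and $f\in\mathcal F_n(M)$. A test of $(H_0)$ keeps its exact level.*

For an estimator of block boundaries, take as loss the indicator that the error exceeds a given tolerance. It follows that the localization rates and exact recovery thresholds attainable with global ranks are attainable with row ranks. Any suboptimality of the estimator of Brault et al. (2016) among rank procedures therefore comes from its criterion and not from its use of row ranks.

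For testing, consider the four-block design of their power study, with $n_1/n\to\tau\in(0,1)$. Take standard Cauchy entries, shifted by $\mu_n\in(0,1]$ in the off-diagonal block. The Wilcoxon test comparing that block with the remaining entries involves two samples of size of order $n^2$. Computed from $\widehat G$, it has exact level and power tending to one whenever $n\mu_n\to\infty$. By contiguity, no test of fixed level based on $\mathbf X$ has power tending to one when $n\mu_n$ is bounded.

For weak contrasts, Theorem 1(i) and Pinsker's inequality give more.

**Corollary 2.** *If $\varepsilon_n(\log n)^{13}\to0$, then $d_{\rm TV}(\mathcal L(U^*),\mathcal L(U))\to0$, uniformly over the $f\in\mathcal F_n(M)$ with $\varepsilon(f)\le\varepsilon_n$.*

In this range, which extends far beyond the contiguous scale $\varepsilon_n\asymp1/n$, the row ranks are as informative as the whole matrix with $\bar F$ known.

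## 4. Conclusion

Within $\mathcal F_n(M)$, ranking a symmetric matrix row by row costs nothing asymptotically compared with ranking it globally, although about half of the bits, or more, are discarded. Condition (2) excludes fixed Gaussian shifts and other alternatives with unbounded density ratios, as well as data with ties, and we leave these cases open. The powers of $\log n$ have not been optimized, and we make no claim about the accuracy of the approximation for moderate $n$.

## 5. Proofs

Throughout, $\lambda=\log n$ and $\varepsilon=\varepsilon(f)$. The positive constants $c,C$ depend only on $M$, and $n$ is large in terms of $M$.

For $x\in(0,1)^{\mathcal E}$ with distinct coordinates, let $e^+$ be the neighbour of $e$ with the smallest value above $x_e$, and $e^-$ the neighbour with the largest value below $x_e$. If there is no such neighbour we use an extra symbol $\dagger$. Unless stated otherwise, $x=U$. A given entry equals $e^+$ for at most two entries $e$, namely its predecessors in its rows, and likewise for $e^-$. For $w\in\mathbb R^{\mathcal E}$ we set $w_\dagger=0$ and
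$$\|dw\|_q^q=\sum_e\big(|w_e-w_{e^+}|^q+|w_e-w_{e^-}|^q\big).$$

We also put
$$\ell(x)=\sum_e\ell_e(x_e),\qquad v_e=\ell_e'(U_e),\qquad\alpha(t)=\sum_ev_e\mathbf 1\{U_e\le t\}.$$
The order statistics of $U$ are $V_1<\dots<V_N$, and $V_G$ means $(V_{G_e})_e$, so that $U=V_G$.

Finally, let $\theta(t)=|t|-\log(1+|t|)$. This function is even and convex, and
$$\theta(t)\le|t|\le2\sqrt{\theta(t)}+2\theta(t),\qquad\theta(s+t)\le2\theta(s)+2\theta(t).\tag{3}$$

### 5.1. Proof of Proposition 1

The first claim follows from a standard argument (Manber and Tompa, 1984). Let $d_e\in\{0,\dots,2n-2\}$ be the number of neighbours of $e$ with a smaller value. An entry with $d_e=0$ lies below all its neighbours. Removing it, updating the counts and repeating shows that $(d_e)$ determines $R$.

For the second claim, condition on the relative order of the entries other than $e$. Then $G_e$ is uniform on $\{1,\dots,N\}$, and $R$ only reveals in which of at most $2n-1$ intervals it lies. If these have sizes $k_r$, the mean squared error is at least
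$$\sum_r\frac{k_r}{N}\cdot\frac{k_r^2-1}{12}\ge\frac1{12}\Big(\frac{N^2}{(2n-1)^2}-1\Big)\ge\frac{n^2-16}{192}.\qquad\square$$

### 5.2. Proof of Theorem 1

Given $R$, the law $\mu_R$ of $U$ has density proportional to $\exp(\ell)$ on $K(R)$. Under $(H_0)$ it is the uniform law $\nu_R$. By the chain rule, both expressions on the left of (i) equal $H:=\mathbb E\,\mathrm{KL}(\mu_R\|\nu_R)$.

Apply Lemma 1 on each polytope $K(R)$ with $\delta=8\lambda^2/n$, and set $U^*=T(U)$, $w=U^*-U$ and $D=D_\delta(U)$. Then $U^*$ is uniform on $K(R)$ given $R$, the variable $D$ is bounded, and
$$H+c_0\,\mathbb ED\le\mathbb E\Big|\sum_ev_ew_e\Big|.\tag{4}$$

Let $\Omega$ be the event, of probability $1-O(n^{-10})$, on which the conclusions of Lemmas 2–4 hold. On $\Omega$, Lemma 2(a) shows that every fibre through $U$, as defined before Lemma 1, has length at most $\delta$. Thus every entry contributes to $D$, and (3) gives
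$$\|dw\|_1\le C\delta\big(n\sqrt D+D\big),\qquad\|dw\|_2\le C\delta\big(\sqrt D+D\big).\tag{5}$$

Let $\omega$ be the function associated with $w$ by Lemma 4. Integration by parts gives $\sum_ev_e\omega(U_e)=\omega(1)\alpha(1)-\int_0^1\alpha\omega'$. By Lemma 2(c), Lemma 4 and (5), on $\Omega$,
$$\begin{aligned}\Big|\sum_ev_ew_e\Big|&\le\varepsilon\|w-\omega(U)\|_1+\varepsilon n\lambda\Big(|\omega(1)|+\int_0^1|\omega'|\Big)\le C\varepsilon\lambda^{11}\|dw\|_1\\&\le C\varepsilon\lambda^{13}\big(\sqrt D+D/n\big)\le\frac{c_0}2D+C\varepsilon^2\lambda^{26}.\end{aligned}$$
Outside $\Omega$ the left side is at most $MN$. Substituting in (4),
$$H+\frac{c_0}2\,\mathbb ED\le C\big(\varepsilon^2\lambda^{26}+n^{-8}\big),$$
which proves (i).

By Markov's inequality, $\Omega\cap\{D\le\lambda^{27}\}$ has probability at least $1-C/\lambda$. On this event, (5) and Lemma 4 yield
$$\|w-\omega(U)\|_2\le C\lambda^{39}/n,\qquad\sup|\omega'|\le C\lambda^{39}/\sqrt n\le1/2.$$
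Hence $\phi=\mathrm{id}+\omega$ is an increasing bijection of $\mathbb R$ with a 2-Lipschitz inverse. The vector $z=(\phi^{-1}(U^*_e))_e$ has global ranks $G^*$, and
$$\|z-U\|_2\le2\|w-\omega(U)\|_2.$$
Sorting does not increase Euclidean distances, so $\|V_{G^*}-z\|_2\le\|U-z\|_2$. Therefore $\|V_{G^*}-V_G\|_2\le C\lambda^{39}/n$. Finally, Lemma 2(b) gives
$$|G_e-G_e^*|\le2N\,|V_{G_e}-V_{G_e^*}|+C\lambda^2.$$
Thus $N^{-1/2}\|G-G^*\|_2\le C\lambda^{39}$, which proves (ii). $\square$

### 5.3. Proof of Theorem 2

Let $\Pi$ be the Markov kernel of step 2. It preserves the uniform law on $[0,1]^{\mathcal E}$, which is the law of $U^*$ under $(H_0)$. This proves the last assertion.

Take the coupling of Theorem 1(ii). Let $W_1<\dots<W_N$ be the order statistics of $N$ uniform variables independent of everything else. Up to a null set, $K(R)$ is a union of congruent simplices, one for each compatible global ranking. Hence $W_{G^*}$ has the law of $U^*$. Let $Q_f$ be the law of $W_G$.

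For $d=|j-k|$ we have
$$\mathbb E(W_j-W_k)^2=\frac{d(d+1)}{(N+1)(N+2)}\le\frac{2d^2}{N^2}.$$
On the event of Theorem 1(ii), the conditional expectation of $\|W_G-W_{G^*}\|_2$ given $(G,G^*)$ is therefore at most $C\lambda^{40}/n$. Since $d_{\rm TV}(\mathcal N(x,h^2I),\mathcal N(y,h^2I))\le\|x-y\|_2/h$,
$$d_{\rm TV}\big(\mathcal L(U^*)\Pi,\;Q_f\Pi\big)\le C/\lambda+C\lambda^{40}n^{-1/4}.$$
By Lemma 5, $d_{\rm TV}(Q_f\Pi,Q_f)\to0$ uniformly in $f$. The global ranks have the law of $\widehat G$ under $\mathcal L(U^*)\Pi$, and the law of $G$ under $Q_f$. The theorem follows. $\square$

## 6. Technical lemmas

Fix a possible value $K$ of $K(R)$. For $x\in K$, the *fibre* $\Phi_e(x)$ is the segment of $K$ obtained by varying $x_e$ alone. Along it, $x_e$ runs from $x_{e^-}$ (or $0$) to $x_{e^+}$ (or $1$), and $e^\pm$ do not change.

**Lemma 1.** *Let $\mu$ have density $p\propto\exp(\ell)$ on $K$, and let $\nu$ be uniform on $K$. There is a map $T$ sending $\mu$ to $\nu$ such that $w=T-\mathrm{id}$ satisfies, for every $\delta>0$,*
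$$\mathrm{KL}(\mu\|\nu)+c_0\int D_\delta\,d\mu\le-\int\sum_e\ell_e'(x_e)\,w_e(x)\,d\mu(x).$$
*Here $c_0=1/(20M^2)$ and*
$$D_\delta(x)=\sum_{e:\,|\Phi_e(x)|\le\delta}\ \sum_\pm\theta\Big(\frac{w_e(x)-w_{e^\pm}(x)}{\delta}\Big).$$

*Proof.* We use the following theorem of Brenier (1991) and Caffarelli (1992), see Villani (2003, Chapter 4). Given two Hölder probability densities on a bounded open convex set, bounded above and away from zero, the first is sent to the second by the gradient $T$ of a convex function that is $C^2$ on that set.

The Jacobian matrix $I+A$ of $T$ is then symmetric and positive definite, and $\det(I+A)=p\,\mathrm{vol}(K)$. Hence
$$\mathrm{KL}(\mu\|\nu)=\int\log\det(I+A)\,d\mu.$$

The derivative $\partial_eT_e$ is nonnegative and has integral at most $1$ along each fibre in direction $e$. Moreover $2|\partial_eT_g|\le\partial_eT_e+\partial_gT_g$. Thus $T\in W^{1,1}(K)$. It has a trace on $\partial K$, which agrees with its limit at the ends of almost every fibre, and the divergence theorem applies. The trace takes values in $\bar K$, so $w\cdot\mathbf n\le0$ for the outer unit normal $\mathbf n$. Therefore
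$$\int\operatorname{tr}A\,d\mu=-\int_{\partial K}|w\cdot\mathbf n|\,p-\int w\cdot\nabla\ell\,d\mu.$$
Applying $t-\log(1+t)\ge\theta(t)$, valid for $t>-1$, to the eigenvalues of $A$, we get
$$\mathrm{KL}(\mu\|\nu)+\int\operatorname{tr}\theta(A)\,d\mu+\int_{\partial K}|w\cdot\mathbf n|\,p\le-\int w\cdot\nabla\ell\,d\mu.\tag{6}$$

Let $\Phi$ be a fibre in direction $e$ of length at most $\delta$. Let $y$ be its upper end, $g=e^+$ and $A_{\dagger e}=0$. On $\Phi$,
$$|w_e-w_g|\le|w_e-w_g|(y)+\int_\Phi|A_{ee}-A_{ge}|.$$
The density $p$ varies by a factor at most $M^2$ on $\Phi$. By (3) and Jensen's inequality,
$$\int_\Phi\theta\Big(\frac{w_e-w_g}\delta\Big)p\le2M^2\Big(|w_e-w_g|(y)\,p(y)+\int_\Phi\theta(A_{ee}-A_{ge})\,p\Big).\tag{7}$$
The same holds for $g=e^-$ and the lower end. We integrate (7) over the other coordinates and sum over $e$ and both signs.

For almost every fibre, $y$ lies in the facet $\{x_e=x_g\}$, or in $\{x_e=1\}$ or $\{x_e=0\}$ if $g=\dagger$. There $|w_e-w_g|\,|\mathbf n_e|=|w\cdot\mathbf n|$. Each facet is reached from at most two directions, so the boundary terms add up to at most $2\int_{\partial K}|w\cdot\mathbf n|\,p$.

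For the other terms, Jensen's inequality gives $\theta(u^\top Au)\le u^\top\theta(A)u$ for unit vectors $u$. Apply this to the basis vector $\mathbf 1_e$ and to $u_\pm=(\mathbf 1_e\pm\mathbf 1_g)/\sqrt2$, noting that $2A_{ge}=u_+^\top Au_+-u_-^\top Au_-$. We obtain
$$\theta(A_{ee})\le\theta(A)_{ee},\qquad2\theta(A_{ge})\le\theta(A)_{ee}+\theta(A)_{gg}.$$
Hence $\sum_{e,\pm}\theta(A_{ee}-A_{e^\pm e})\le10\operatorname{tr}\theta(A)$. So $c_0\int D_\delta\,d\mu$ is at most the sum of the second and third terms of (6). $\square$

For the next three lemmas, put $L=\lceil\lambda^4\rceil$ and $k_n=\lfloor n/(L\lambda^2)\rfloor$. Cut $(0,1]$ into $k_n$ equal intervals $B_1,\dots,B_{k_n}$, and each of these into $L$ equal *cells*. The cell length $\gamma$ lies between $\lambda^2/n$ and $2\lambda^2/n$. For $1\le k<k_n$ let
$$I_k=B_k\cup B_{k+1},\qquad I_k^*=B_{k-1}\cup I_k\cup B_{k+2},$$
where undefined intervals are empty. An entry *lies in* an interval if its value $U_e$ does.

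Let $\mathcal M(t)$ be the set of entries $e$ with $U_e\le t$ that have no neighbour in $(U_e,t]$. Distinct members of $\mathcal M(t)$ share no row.

**Lemma 2.** *There is $\kappa=\kappa(M)>0$ such that the following hold with probability $1-O(n^{-10})$.*

*(a) Every row has between $1$ and $C\lambda^2$ entries in every cell.*

*(b) Every cell contains between $N\gamma/2$ and $2N\gamma$ entries. Every interval $J$ contains at most $2N|J|+C\lambda^2$ entries.*

*(c) $\sup_t|\alpha(t)|\le\varepsilon n\lambda$.*

*(d) $|\mathcal M(t)|\ge4\kappa n$ for all $t\in[\gamma,1]$, and the same is true for the matrix $1-U$.*

*Proof.* By (1), the expected number of entries in $J$ is $N|J|$. Assertions (a) and (b) follow from Chernoff's bound and a union bound, after rounding the endpoints of $J$ to multiples of $1/N$.

By (1) again, $\mathbb E\alpha(t)=\sum_e(f_e(t)-f_e(0))=0$. Symmetrization, followed by Doob's inequality conditionally on $U$, gives
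$$\mathbb E\sup_t|\alpha(t)|\le4\varepsilon\sqrt N.\tag{8}$$
The bounded differences inequality then gives (c).

For $1\le j<n$, let $Y_j$ count the entries in $((j-1)/n,j/n]$ that have no neighbour in $((j-1)/n,(j+1)/n]$. They belong to $\mathcal M(t)$ for $j/n\le t\le(j+1)/n$, and
$$\mathbb EY_j\ge(N/n)(1-2M/n)^{2n}\ge cn.$$
Changing one variable $U_e$ changes $Y_j$ by at most $3$. It has no effect unless the old or the new value lies in $((j-1)/n,(j+1)/n]$. The Doob martingale of $Y_j$ therefore has bounded increments and total conditional variance at most $CN/n\le Cn$. The martingale Bernstein inequality (Freedman, 1975) gives $\mathbb P(Y_j<\mathbb EY_j/2)\le\exp(-cn)$. The matrix $1-U$ satisfies the same assumptions, so (d) follows. $\square$

For a colouring $\chi:\mathcal E\cup\{\dagger\}\to\{0,1\}$ and an interval $J$, let $\rho(J)$ be the number of entries in $J$ having the less frequent colour in $J$.

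**Lemma 3.** *With probability $1-O(n^{-10})$, for all colourings $\chi$ and all $k$,*
$$\rho(I_k)\le C\lambda^{10}\,b,\qquad\text{where }b=\#\{(e,\pm):U_e\in I_k^*,\ \chi(e)\ne\chi(e^\pm)\}.$$

*Proof.* **Step 1: colourings with a short description.** Fix a cell endpoint $t_0\in(0,1)$. Reveal the entries lying in $(t_0-\gamma,t]$, with their values, as the time $t$ increases from $t_0$ to $\min(1,t_0+2L\gamma)$. An unrevealed entry $e$ arrives with intensity
$$f_e(t)\Big/\Big(1-\int_{t_0-\gamma}^tf_e\Big)\in[M^{-1},2M].$$
Stop at once if some row has no entry in the initial cell $(t_0-\gamma,t_0]$. Stop also when some row has more than $\kappa n/2$ revealed entries. Neither happens under Lemma 2(a). Until the process stops, $\mathcal M(t)$ consists of revealed entries and is determined by them, and so is $e^-$ when $e$ arrives.

A *description* is a pair $(\xi,\mathcal A)$ with $\xi\in\{0,1\}$ and $\mathcal A\subset\mathcal E$. It colours the revealed entries as follows. An entry of the initial cell takes the colour $\xi$, and a later entry $e$ takes the colour of $e^-$. In both cases the colour is reversed if the entry belongs to $\mathcal A$. For a fixed description this colouring is adapted.

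A colour is *abundant* at time $t$ if at least $\kappa n$ members of $\mathcal M(t)$ have it. A member is *exposed* if the colour opposite to its own is abundant. An entry arriving at time $t$ is

- a *trial* if it is a neighbour of an exposed member of $\mathcal M(t-)$;
- a *clash* if it is a neighbour of two members of $\mathcal M(t-)$ of different colours.

Suppose that there are $z$ exposed members. Trials then occur at rate at most $4Mnz$. Choose a row $i_e$ of each member $e$. If $e$ is exposed, at least $\kappa n/2$ of the entries $\{i_e,i_g\}$, with $g$ a member of the opposite colour, are unrevealed. Each would be a clash, and each is counted at most twice. So clashes occur at rate at least $\kappa nz/(4M)$.

Choose $\eta\in(0,1)$ so small that
$$4M(\exp(\eta)-1)\le\frac{\kappa}{4M}\,(1-\exp(\eta-1)).$$
Then the stopped process $\exp(\eta\,\#\text{trials}-\#\text{clashes})$ is a supermartingale starting from $1$. Except with probability $N^{-10|\mathcal A|}$, at all times
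$$\eta\,\#\text{trials}\le\#\text{clashes}+10|\mathcal A|\log N.\tag{9}$$
If $\mathcal A$ is empty, only one colour occurs, there are no trials, and (9) always holds. There are at most $2N^a$ descriptions with $|\mathcal A|=a$. Hence, with probability $1-O(n^{-10})$, the conclusions of Lemma 2 hold together with (9) for all $t_0$ and all descriptions, both for $U$ and for $1-U$. We work on this event.

**Step 2: few trials.** Fix $\chi$ and $k$. For each of the $2L-1$ cell endpoints $t$ interior to $I_k$, put $J_t=(t-\gamma,t+\gamma]$. Let $\Sigma=\sum_t\rho(J_t)$, and choose $t_0$ among these endpoints with $\rho(J_{t_0})\le\Sigma/L$. Put $t_1=\min(1,\sup I_k+\gamma)$.

On $(t_0-\gamma,t_1]$, the colouring $\chi$ is produced by a description with $|\mathcal A|\le\rho(J_{t_0})+b$. A clash $g$ equals $e^+$ for two entries $e$ of different colours, and one of them has $\chi(e)\ne\chi(g)$. So there are at most $b$ clashes up to time $t_1$. By (9), the number $\tau$ of trials in $(t_0,t_1]$ satisfies
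$$\tau\le C\lambda\,(\Sigma/L+b).\tag{10}$$

**Step 3: the minority colour creates trials.** For $t>t_0$, let $\tau_t$ count the trials in $J_t'=(t-\gamma,\min(1,t+2\gamma)]\subset(t_0,t_1]$. We claim that
$$\rho(J_t)\le C\lambda^2(\tau_t+b).\tag{11}$$
Since $\rho(J_t)\le Cn\lambda^2$, this is clear whenever $\tau_t+b\ge\kappa n-1$.

Suppose first that one colour, say $0$, is abundant throughout the closure of $J_t'$. Let $e$ be an entry of colour $1$ in $J_t$. If $e^+\ne\dagger$, then $e^+$ lies in $J_t'$ by Lemma 2(a), and it is a trial. There are at most $2\tau_t$ such entries $e$. The case $e^+=\dagger$ can occur only if $t+\gamma=1$. If then $\chi(\dagger)=0$, there are at most $b$ such entries. If instead $\chi(\dagger)=1$, the members of $\mathcal M(1)$ of colour $0$, which lie in the last cell, show that $b\ge\kappa n$. In all cases (11) holds.

Otherwise each colour fails to be abundant at some time in the closure of $J_t'$. Say colour $0$ fails at time $s$ and colour $1$ at time $s'\ge s$. By Lemma 2(d), the number of members of colour $1$ falls from above $3\kappa n$ to below $\kappa n$ between $s$ and $s'$. It falls by at most $2$ at each arrival. Each decrease from a value at most $3\kappa n$ is a trial, because colour $0$ is then abundant. Thus $\tau_t\ge\kappa n-1$, and (11) holds again.

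**Step 4: conclusion.** We have $\sum_{t>t_0}\tau_t\le3\tau$. Summing (11) and using (10),
$$\sum_{t>t_0}\rho(J_t)\le C\lambda^3\Sigma/L+C\lambda^6b.$$
The same argument for $1-U$ bounds the sum over $t<t_0$. Since $L\ge\lambda^4$, we get $\Sigma\le C\Sigma/\lambda+C\lambda^6b$, and hence $\Sigma\le C\lambda^6b$.

Choose a majority colour in each $J_t$. If all these colours agree, then $\rho(I_k)\le\Sigma$. If they differ for $J_t$ and $J_{t+\gamma}$, every entry of the common cell is counted in $\Sigma$, so $\Sigma\ge N\gamma/2$. As $I_k$ contains at most $4LN\gamma$ entries, in both cases $\rho(I_k)\le8L\Sigma\le C\lambda^{10}b$. $\square$

**Lemma 4.** *Suppose that the conclusions of Lemmas 2 and 3 hold. For every $w\in\mathbb R^{\mathcal E}$ there is a continuous piecewise linear function $\omega:\mathbb R\to\mathbb R$ such that, with $\omega(U)=(\omega(U_e))_e$,*
$$\|w-\omega(U)\|_q\le C\lambda^{10}\|dw\|_q\qquad(q=1,2),$$
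$$|\omega(1)|+\int_0^1|\omega'|\le\frac{C\lambda^{10}}n\|dw\|_1,\qquad\sup|\omega'|\le C\lambda^{10}\sqrt n\,\|dw\|_2.$$

*Proof.* Let $m_k$ be a median of $(w_e:U_e\in I_k)$, and put
$$s_{k,q}=\sum_{U_e\in I_k}|w_e-m_k|^q,\qquad\sigma_q^q=\sum_ks_{k,q}.$$
The numbers $N_k$ of entries in $B_k$ are at least $n$ and agree up to a factor $4$. Since $I_k\cap I_{k+1}=B_{k+1}$,
$$N_{k+1}\,|m_{k+1}-m_k|^q\le2(s_{k,q}+s_{k+1,q}).\tag{12}$$

Let $\psi$ be increasing. Apply Lemma 3 to the colouring $\chi(e)=\mathbf 1\{\psi(w_e)>s\}$ and integrate over $s$. Since $\psi(m_k)$ is a median of the $\psi(w_e)$ in $I_k$, this gives
$$\sum_{U_e\in I_k}|\psi(w_e)-\psi(m_k)|\le C\lambda^{10}\sum_{U_e\in I_k^*}\sum_\pm|\psi(w_e)-\psi(w_{e^\pm})|.\tag{13}$$
Taking $\psi(x)=x$ and summing over $k$ gives $\sigma_1\le C\lambda^{10}\|dw\|_1$.

As in the proof of Cheeger's inequality, we next take $\psi(x)=(x-m_k)|x-m_k|$, for which
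$$|\psi(x)-\psi(y)|\le2|x-m_k|\,|x-y|+|x-y|^2.$$
By (12), $\sum_k\sum_{U_e\in I_k^*}(w_e-m_k)^2\le C\sigma_2^2$. Summing (13) over $k$ and using the Cauchy–Schwarz inequality,
$$\sigma_2^2\le C\lambda^{10}\big(\sigma_2\|dw\|_2+\|dw\|_2^2\big).$$
Hence $\sigma_2\le C\lambda^{10}\|dw\|_2$.

Let $\omega$ equal $m_k$ at the centre of $I_k$, be linear between consecutive centres, and be constant beyond the first and last ones. Then $\omega(U_e)$ is a convex combination of the $m_k$ with $U_e\in I_k$, so $\|w-\omega(U)\|_q\le\sigma_q$. Consecutive centres are at least $1/n$ apart, so (12) gives $\int|\omega'|\le C\sigma_1/n$ and $\sup|\omega'|\le C\sqrt n\,\sigma_2$.

Finally, the members $e$ of $\mathcal M(1)$ lie in the last cell and have $e^+=\dagger$. Summing $|\omega(1)|\le|w_e-w_\dagger|+|w_e-\omega(1)|$ over them gives $4\kappa n|\omega(1)|\le\|dw\|_1+\sigma_1$. $\square$

**Lemma 5.** *With the notation of Section 5.3, $\sup_{f\in\mathcal F_n(M)}d_{\rm TV}(Q_f\Pi,Q_f)\to0$.*

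*Proof.* All estimates below are uniform in $f$. Let $\tilde U$ be obtained from $U$ by the kernel $\Pi$, independently of $W$. A tilde on a statistic means that $U$ is replaced by $\tilde U$, with $W$ unchanged.

**Step 1: the noise nearly preserves $P_f$.** The density $\tilde f_e$ of $\tilde U_e$ is the convolution of the $\mathcal N(0,h^2)$ density with the even 2-periodic extension of $f_e$. That extension is Lipschitz, and its second derivative is bounded away from the integers. Taylor's formula gives
$$|\tilde f_e(u)-f_e(u)|\le Ch^2+Ch\exp\big(-\min(u,1-u)^2/(2h^2)\big).$$
Consequently
$$\|\tilde f_e-f_e\|_1\le Ch^2,\qquad\mathrm{KL}(P_f\Pi\,\|\,P_f)\le M\sum_e\|\tilde f_e-f_e\|_2^2\le CNh^3\to0.\tag{14}$$

**Step 2: reduction.** Put $S=\ell(W_G)-\ell(U)$. Exchanging $V$ and $W$ while keeping $G$ fixed preserves Lebesgue measure and turns $S$ into $-S$. Hence, for measurable $\varphi$ with $0\le\varphi\le1$ and for $a>0$,
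$$Q_f(\varphi)=\mathbb E[\exp(S)\varphi(U)],\qquad Q_f\Pi(\varphi)=\mathbb E[\exp(S)\varphi(\tilde U)],$$
and $\mathbb E[\exp(S)\mathbf 1\{S>a\}]=\mathbb P(S<-a)$. Truncating $S$ at $a$,
$$d_{\rm TV}(Q_f\Pi,Q_f)\le\mathbb P(S<-a)+\mathbb E\big|\exp(S\wedge a)-\exp(\tilde S\wedge a)\big|+\exp(a)\,d_{\rm TV}(P_f\Pi,P_f).$$
Letting $n\to\infty$ and then $a\to\infty$, it suffices to prove that
$$S=O_P(1),\qquad S-\tilde S=o_P(1).\tag{15}$$

**Step 3: empirical processes.** Let $\beta(t)=\sum_e\mathbf 1\{U_e\le t\}-Nt$, and define $\beta^0$ in the same way from $W$. As in (8), the suprema of $|\alpha|$, $|\beta|$ and $|\beta^0|$ are $O_P(n)$. With probability tending to one, $\max_e|U_e-\tilde U_e|\le h\lambda$, and then $\max_j|V_j-\tilde V_j|\le h\lambda$ as well. Moreover,
$$\sup_{|s-t|\le2h\lambda}\Big(|\alpha(s)-\tilde\alpha(t)|+|\beta(s)-\tilde\beta(t)|+|\beta^0(s)-\beta^0(t)|\Big)=O_P(n^{2/3}).\tag{16}$$
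Indeed, for fixed $s,t$ each difference is a sum of independent bounded variables. Its variance is $O(Nh\lambda)=O(n^{5/4}\lambda)$, and its mean is $O(Nh^2)=O(\sqrt n)$ by (14). Bernstein's inequality gives (16) on the grid of multiples of $1/N$. It extends to all $s,t$ because, with probability tending to one, every grid interval contains $O(\lambda^2)$ points of each sample.

Put $\Delta_e=W_{G_e}-U_e$, so that $N\Delta_e=\beta(U_e)-\beta^0(W_{G_e})$. Then $\max_e|\Delta_e|$ and $\max_e|\tilde\Delta_e|$ are $O_P(1/n)$. In particular, $\max_e|W_{G_e}-W_{\tilde G_e}|\le2h\lambda$ with probability tending to one, and (16) gives $\max_e|\Delta_e-\tilde\Delta_e|=O_P(n^{-4/3})$.

By Taylor's formula, $S=S_1+S_2+S_3+O_P(1/n)$, where
$$S_1=\sum_ev_e\Big(W_{G_e}-\frac{G_e}{N+1}\Big),\quad S_2=\sum_ev_e\Big(\frac{G_e}{N+1}-U_e\Big),\quad S_3=\frac12\sum_e\ell_e''(U_e)\Delta_e^2.$$
The same expansion holds for $\tilde S$. The bounds just obtained give $S_3=O_P(1)$ and $S_3-\tilde S_3=o_P(1)$.

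**Step 4: the term $S_1$.** With $V_0=W_0=0$ and $a_j=\alpha(1)-\alpha(V_{j-1})$,
$$S_1=\sum_{j=1}^Na_j\Big(W_j-W_{j-1}-\frac1{N+1}\Big).$$
The covariance matrix of the uniform spacings is at most $N^{-2}I$. Hence, using (8) and (16),
$$\mathbb E[S_1^2\mid U]\le\frac{\max_ja_j^2}N=O_P(1),\qquad\mathbb E[(S_1-\tilde S_1)^2\mid U,\tilde U]\le\frac{\max_j(a_j-\tilde a_j)^2}N=o_P(1).$$

**Step 5: the term $S_2$.** Let $F_g$ be the distribution function of $U_g$, and put
$$H_{eg}(x,y)=\ell_e'(x)\big(\mathbf 1\{y\le x\}-F_g(x)\big),\qquad\bar H_{eg}(y)=\int_0^1H_{eg}(x,y)f_e(x)\,dx.$$
The bounded kernel $H^0_{eg}=H_{eg}-\bar H_{eg}$ is centred in $x$ under $f_e$ and in $y$ under $f_g$. By (1), $\sum_ef_e'=0$, so $\sum_e\bar H_{eg}=0$. Therefore
$$(N+1)S_2=\sum_ev_e\big(\beta(U_e)-U_e\big)=\sum_{e\ne g}H^0_{eg}(U_e,U_g)+\sum_e\zeta_e(U_e),$$
where $\zeta_e(x)=\ell_e'(x)(1-F_e(x)-x)-\bar H_{ee}(x)$. The $\zeta_e$ are uniformly bounded and Lipschitz. So the last sum is $O(N)$, and it changes by $o_P(N)$ when $U$ is replaced by $\tilde U$. The double sum has second moment $O(N^2)$ by centring. Thus $S_2=O_P(1)$.

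Let $Z_{eg}=H^0_{eg}(U_e,U_g)-H^0_{eg}(\tilde U_e,\tilde U_g)$. The noise reverses the order of two given entries with probability $O(h)$, so $\mathbb EZ_{eg}^2\le Ch$. By centring and (14), the conditional mean of $Z_{eg}$ given $(U_e,\tilde U_e)$, or given $(U_g,\tilde U_g)$, is $O(h^2)$, and its mean is $O(h^4)$. Grouping terms according to whether two pairs share two, one or no indices,
$$\mathbb E\Big(\sum_{e\ne g}Z_{eg}\Big)^2\le C\big(N^2h+N^3h^4+N^4h^8\big)=o(N^2).$$
Hence $S_2-\tilde S_2=o_P(1)$, which completes the proof of (15). $\square$

## References

Arias-Castro, E. (2017). Some theory for ordinal embedding. *Bernoulli* 23, 1663–1693.

Baron, J. D. and R. W. R. Darling (2019). K-nearest neighbor approximation via the friend-of-a-friend principle. arXiv:1908.07645.

Brault, V., S. Ouadah, L. Sansonnet and C. Lévy-Leduc (2016). Nonparametric homogeneity tests and multiple change-point estimation for analyzing large Hi-C data matrices. arXiv:1605.03751. Revised version in *J. Multivariate Anal.* 165 (2018), 143–165.

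Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 375–417.

Caffarelli, L. A. (1992). The regularity of mappings with a convex potential. *J. Amer. Math. Soc.* 5, 99–104.

Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* 30, 708–730.

Casteigts, A., M. Raskin, M. Renken and V. Zamaraev (2024). Sharp thresholds in random simple temporal graphs. *SIAM J. Comput.* 53, 346–388.

Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161, 257–269.

Cordero-Erausquin, D. (2017). Transport inequalities for log-concave measures, quantitative forms, and applications. *Canad. J. Math.* 69, 481–501.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

Hájek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. *Ann. Statist.* 2, 75–83.

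Hájek, J. and Z. Šidák (1967). *Theory of Rank Tests*. Academia, Prague.

Huber, M. (2006). Fast perfect sampling from linear extensions. *Discrete Math.* 306, 420–428.

Klartag, B. (2014). Concentration of measures supported on the cube. *Israel J. Math.* 203, 59–80.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Lung-Yut-Fong, A., C. Lévy-Leduc and O. Cappé (2015). Homogeneity and change-point detection tests for multivariate data using rank statistics. *J. Soc. Fr. Stat.* 156(4), 133–162.

Manber, U. and M. Tompa (1984). The effect of number of Hamiltonian paths on the complexity of a vertex-coloring problem. *SIAM J. Comput.* 13, 109–115.

Mao, C. and T. L. H. Wee (2026). Optimal detection of geometry in random graphs and kernel matrices at critical thresholds. arXiv:2610.15272.

Stanley, R. P. (1986). Two poset polytopes. *Discrete Comput. Geom.* 1, 9–23.

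Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.
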